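# Argumentation Semantics for Extended Logic Programs as Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schweimeier and Schroeder arranged 25 argumentation semantics for extended logic programs in a hierarchy, and related ten of them to alternating fixpoints such as WFSX. We characterise all 25, for finite ground programs and arguments which need not be minimal. Each reduces to a parity game with three colours. Up to rule-by-rule translations of bounded size there are exactly three kinds of semantics. Prakken and Sartor's semantics, in the priority-free form in which it appears in the hierarchy, is of the most expressive kind. It cannot be read off boundedly many literals in the well-founded model of any such translation, whether or not arguments are minimal. Two agents who each hold part of a program over $n$ atoms can evaluate any of the 25 semantics by exchanging $O(n^{5/3}\log^2 n)$ bits. If arguments must be minimal, fifteen of them require $2^{\Omega(n)}$ bits.

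## 1 Introduction

An extended logic program can be read as a stock of arguments. One argument *undercuts* another if it refutes one of its assumptions, and *rebuts* it if it contradicts one of its conclusions. Schweimeier and Schroeder [18, 19] derived five notions of attack from these two relations. Allowing the opponent one notion $x$ and the proponent a notion $y$ gives a least fixpoint semantics $x/y$. The resulting hierarchy contains Dung's semantics [7], a form of Prakken and Sartor's [15], and the well-founded semantics with explicit negation, WFSX [2].

Ten of the 25 semantics are described in [18] by alternating fixpoints. The other fifteen, including Prakken and Sartor's, discount an attack if its target undercuts the attacker. An argument can therefore protect itself, and no description without arguments is given for them. This leaves a basic question. Are they further variants of the well-founded semantics, obtainable from it by a program transformation such as semi-normalisation, or are they more expressive?

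We answer this question for finite ground programs. Unless stated otherwise, arguments need not be minimal.

1. We give a fixpoint formula for each of the 25 semantics. The formulas also cover fixed priorities between rules, and yield polynomial-time algorithms.
2. Without priorities, each semantics reduces to parity games with three colours. Conversely, every such game reduces to Prakken and Sartor's semantics.
3. Without priorities, we determine for every pair of semantics whether one has a rule-by-rule translation of bounded size into the other. Prakken and Sartor's semantics simulates all the others. WFSX cannot simulate it, even if the answer may be assembled from the truth values of any fixed number of literals.
4. For a program without priorities which is split between two agents, we give a proof procedure with subquadratic communication. For the fifteen semantics above, restricting attention to minimal arguments makes the cost exponential. Thus that restriction, regarded as inessential in [18], has a large effect.

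Infinite games for well-founded negation are known [9]. The closest algorithmic work is that of Lehtonen et al. [13], who obtain polynomial grounded reasoning for ASPIC⁺ with last-link preferences by working with sets of defeasible elements instead of arguments. Comparing semantics by modular translations follows Janhunen [10].

Our separation is related to the strictness of the alternation hierarchy of the $\mu$-calculus [4, 5], but it is not an instance of it. A translation may pass information in both directions through a rule, may use global atoms, and need only be correct on finite programs. Distributed argumentation for extended logic programs was proposed in [17, 6]. For nested fixpoints, the classical protocol based on certificates [1] gives quadratic communication up to logarithmic factors, and recent work bounds the number of black-box queries by a polynomial [20].

Section 2 recalls the definitions, and Section 3 derives the fixpoint formulas. Section 4 relates them to parity games. Section 5 separates the three kinds of semantics, and Section 6 treats two agents.

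## 2 Extended Logic Programming and Argumentation

We follow [18], except that minimality is optional and rules may have priorities.

### 2.1 Arguments

**Definition 1.** An *objective literal* is an atom or its explicit negation, with $\neg\neg L=L$. A *program* is a finite set of ground rules
$$L_0\gets L_1,\dots,L_m,\ \mathit{not}\ L_{m+1},\dots,\mathit{not}\ L_k$$
over objective literals. It is *normal* if $\neg$ does not occur in it.

An *argument* is a set of rules of the program which can be ordered so that each objective body literal is the head of a later rule. Its heads are its *conclusions*. It is *minimal* if it has a conclusion which no argument properly contained in it has.

A union of arguments is again an argument.

### 2.2 Notions of Attack

A program *with priorities* carries a strict partial order $<$ on its rules. Without priorities, $<$ is empty.

**Definition 2.** A rule $r$ *undercuts* a rule $r'$ if $\mathit{not}\ head(r)$ is in the body of $r'$. It *rebuts* $r'$ if their heads are complementary and $r\not<r'$. A set of rules undercuts (rebuts) another if one of its members undercuts (rebuts) a member of the other.

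Writing $\mathsf u$ and $\mathsf r$ for these relations on arguments, we define *attack*, *defeat*, *strong attack* and *strong undercut* by
$$\mathsf a=\mathsf u\cup\mathsf r,\qquad \mathsf d=\mathsf u\cup(\mathsf r-\mathsf u^{-1}),\qquad \mathsf{sa}=\mathsf a-\mathsf u^{-1},\qquad \mathsf{su}=\mathsf u-\mathsf u^{-1}.$$

The letters $x$ and $y$ range over $\mathsf u,\mathsf a,\mathsf d,\mathsf{sa},\mathsf{su}$. We also use *strict defeat*, $\mathsf{sd}=\mathsf d-\mathsf d^{-1}$.

### 2.3 Acceptability and Justified Arguments

**Definition 3.** An argument $A$ is *$x/y$-acceptable* wrt. a set $S$ of arguments if every argument which $x$-attacks $A$ is $y$-attacked by a member of $S$. Let $F_{x/y}(S)$ be the set of these arguments, and let $J_{x/y}$ be the least fixpoint of $F_{x/y}$. The members of $J_{x/y}$ are *justified*, and $C_{x/y}(P)$ is the set of their conclusions.

The semantics *with minimal arguments* is obtained by letting all arguments in this definition be minimal.

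Clearly $y\subseteq y'$ implies $J_{x/y}\subseteq J_{x/y'}$. Dung's semantics is $\mathsf a/\mathsf u$. By Prakken and Sartor's semantics we mean $\mathsf d/\mathsf{su}$, as in [18], or $\mathsf d/\mathsf{sd}$ when there are priorities. Their full system also has strict rules, derived priorities and a special treatment of self-attacking arguments. Like [18], we omit these features.

**Example 1.** Consider the program $\{p;\ q;\ \neg p\gets\mathit{not}\ q;\ \neg q\gets\mathit{not}\ p\}$ from [18]. With minimal arguments, nothing is $\mathsf d/\mathsf{su}$-justified. The non-minimal argument $\{p,q\}$, however, undercuts every argument which rebuts it, and so it is justified.

### 2.4 Well-founded Semantics

For sets of rules $X$ and $Y$, let $\Gamma(X,Y)$ be the largest argument which $X$ does not undercut and $Y$ does not rebut. It is antitone in $X$ and $Y$, and can be computed by forward chaining. Put $\Gamma X=\Gamma(X,\emptyset)$. We write $\mu$ and $\nu$ for least and greatest fixpoints.

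Without priorities, $\Gamma(X,Y)$ depends only on the heads of $X$ and $Y$. We may then pass to heads throughout, and regard $\Gamma$ as an operator on sets of objective literals. In this reading, $\Gamma X$ is the Gelfond–Lifschitz operator and $\Gamma(X,X)$ is its semi-normal version $\Gamma_sX$.

In the paraconsistent WFSX model, the true literals are those in $T=\mu I.\Gamma\Gamma_sI$, and the false literals are those outside $\Gamma_sT$. For a normal program, the true atoms are those in $\mu I.\Gamma\Gamma I$, and the false atoms are those outside $\nu Y.\Gamma\Gamma Y$. The remaining atoms are *undefined*. The operator $\Gamma$ maps each of these two fixpoints to the other.

## 3 Fixpoints for the Notions of Justifiability

An argument has two sources of protection: the rules $I$ which are already justified, and its own rules $Y$. The first grows by induction. The second may be circular, and so gives rise to a greatest fixpoint.

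**Lemma 1.** If $\Phi$ is a monotone binary operator on the subsets of a finite set, then $\mu I.\nu Y.\Phi(I,I\cup Y)=\mu I.\nu Y.\Phi(I,Y)$.

**Proof.** Let $I_0=\emptyset$ and $I_{k+1}=\nu Y.\Phi(I_k,Y)$, so that $I_k\subseteq I_{k+1}$. If $Y\subseteq\Phi(I_k,I_k\cup Y)$, then $Y\cup I_{k+1}\subseteq\Phi(I_k,Y\cup I_{k+1})$, and hence $Y\subseteq I_{k+1}$. Together with monotonicity, this gives $\nu Y.\Phi(I_k,I_k\cup Y)=I_{k+1}$. So both sides have the same iterates. □

For $y\in\{\mathsf u,\mathsf a\}$, put $I_{\mathsf u}=\emptyset$ and $I_{\mathsf a}=I$. Let $O=\Gamma(I,I_y)$ and $O'=\Gamma(Y,I_y)$, and define a monotone operator $G_{x/y}$ as follows.

| $x$ | $\mathsf u$ | $\mathsf a$ | $\mathsf d$ | $\mathsf{sa}$ | $\mathsf{su}$ |
|---|---|---|---|---|---|
| $G_{x/y}(I,Y)$ | $\Gamma(O,\emptyset)$ | $\Gamma(O,O)$ | $\Gamma(O,O')$ | $\Gamma(O',O')$ | $\Gamma(O',\emptyset)$ |

**Theorem 2.** For programs with or without priorities, and $y\in\{\mathsf u,\mathsf a\}$,
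$$\textstyle\bigcup J_{x/y}=\mu I.\nu Y.G_{x/y}(I,Y).$$

**Proof.** Let $S$ be a set of arguments and $A$ an argument. Put $I=\bigcup S$ and $Y=I\cup A$. The arguments which $S$ does not $y$-attack are exactly those contained in $O$. Among them, those which $A$ does not undercut are exactly those contained in $O'$. Moreover, $O$ and $O'$ are themselves arguments.

Hence $A$ is $\mathsf d/y$-acceptable wrt. $S$ iff $O$ does not undercut $A$ and $O'$ does not rebut $A$. For $x=\mathsf u$ and $x=\mathsf a$, the condition is that $O$ does not undercut, respectively attack, $A$. For $x=\mathsf{su}$ and $x=\mathsf{sa}$, it is the same with $O'$. In all cases,
$$A\in F_{x/y}(S)\iff A\subseteq G_{x/y}(I,I\cup A).\tag{1}$$

Every value of $G_{x/y}$ is an argument. Therefore $\nu Y.G_{x/y}(I,I\cup Y)$ is the largest member of $F_{x/y}(S)$. Iterating from $S=\emptyset$ and applying Lemma 1 gives the result. □

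The remaining notions of defence give no new conclusions. Parts 2 and 3 of the next theorem use the method of [18]. Part 1 needs a further observation: an argument can absorb everything which is already justified.

**Theorem 3.**

1. With or without priorities, $\bigcup J_{x/\mathsf{su}}=\bigcup J_{x/\mathsf u}$ and $\bigcup J_{x/\mathsf{sa}}=\bigcup J_{x/\mathsf d}=\bigcup J_{x/\mathsf a}$.
2. With or without priorities, $J_{\mathsf d/\mathsf{sd}}=J_{\mathsf d/\mathsf a}$.
3. Without priorities, $J_{x/\mathsf u}=J_{x/\mathsf a}$ for $x\in\{\mathsf a,\mathsf d,\mathsf{sa}\}$.

**Proof.** In each case, one inclusion follows from monotonicity in the defence.

*Part 1.* Let $y\in\{\mathsf u,\mathsf a\}$, $z=y-\mathsf u^{-1}$, $J=J_{x/z}$ and $I=\bigcup J$. Let $A\in F_{x/y}(J)$. We show that $A\cup I\in F_{x/z}(J)=J$.

Suppose that $B$ $x$-attacks $A\cup I$. Then $B$ $x$-attacks a member of $J$, or it $x$-attacks $A$. In the first case, $J$ $z$-attacks $B$. In the second case, some $C\in J$ $y$-attacks $B$, and we are done unless $B$ undercuts $C$. If it does, then $B$ $x$-attacks $C$. This is immediate for $x\supseteq\mathsf u$, and for $x\in\{\mathsf{sa},\mathsf{su}\}$ it holds because $C\subseteq I$ does not undercut $B$. So we are back in the first case.

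Thus $A\subseteq I$. By (1), $\nu Y.G_{x/y}(I,I\cup Y)\subseteq I$, and so $\bigcup J_{x/y}\subseteq I$. Finally, $\mathsf d$ lies between $\mathsf{sa}$ and $\mathsf a$.

*Part 2.* Let $J=J_{\mathsf d/\mathsf{sd}}$, and let $C\in J$ attack $B$. If $B$ defeats $C$, then a member of $J$ strictly defeats $B$. Otherwise $B$ does not undercut $C$, and $C$ itself strictly defeats $B$. Hence $F_{\mathsf d/\mathsf a}(J)\subseteq J$.

*Part 3.* Let $J=J_{x/\mathsf u}$. If $C\in J$ rebuts $B$ without undercutting it, then $B$ strongly attacks $C$, so a member of $J$ undercuts $B$. Hence $F_{x/\mathsf a}(J)\subseteq J$. □

**Corollary 4.** With or without priorities, $C_{\mathsf d/\mathsf{sd}}(P)$ and all the sets $C_{x/y}(P)$ are computable in polynomial time. Without priorities they are given by the following table.

| Kind | Semantics | Justified conclusions |
|---|---|---|
| $\mu$ | $\mathsf a/y$ (Dung) | $\mu I.\ \Gamma(\Gamma I,\Gamma I)$ |
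| $\mu$ | $\mathsf u/\mathsf u,\ \mathsf u/\mathsf{su}$ | $\mu I.\ \Gamma\Gamma I$ |
| $\mu$ | $\mathsf u/\mathsf a,\ \mathsf u/\mathsf d,\ \mathsf u/\mathsf{sa}$ (WFSX) | $\mu I.\ \Gamma\,\Gamma(I,I)$ |
| $\nu$ | $\mathsf{sa}/y$ | $\nu Y.\ \Gamma(\Gamma Y,\Gamma Y)$ |
| $\nu$ | $\mathsf{su}/\mathsf u,\ \mathsf{su}/\mathsf{su}$ | $\nu Y.\ \Gamma\Gamma Y$ |
| $\mu\nu$ | $\mathsf d/y$ (Prakken and Sartor) | $\mu I.\nu Y.\ \Gamma(\Gamma I,\Gamma Y)$ |
| $\mu\nu$ | $\mathsf{su}/\mathsf a,\ \mathsf{su}/\mathsf d,\ \mathsf{su}/\mathsf{sa}$ | $\mu I.\nu Y.\ \Gamma\,\Gamma(Y,I)$ |

**Proof.** Combine Theorems 2 and 3. Nested iteration evaluates $G_{x/y}$ at most quadratically many times. □

From now on, programs have no priorities.

## 4 Equivalence of Argumentation Semantics and Parity Games

We first show that semantics of the same kind are interchangeable. Fix a countably infinite stock of atoms, and measure size by the number of literal occurrences.

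**Definition 4.** A *translation* $\tau$ assigns to every rule $r$ a program $\tau(r)$, whose size is bounded by some function of the size of $r$. We put $\tau(P)=\bigcup_{r\in P}\tau(r)$. It *translates $x/y$ into $x'/y'$* if there is a map $L\mapsto\hat L$ on objective literals such that, for all $P$ and $L$,
$$L\in C_{x/y}(P)\iff \hat L\in C_{x'/y'}(\tau(P)).$$

A translation may introduce new atoms, share them between rules in any way, and depend on the names of atoms. Translations compose.

**Definition 5.** A *dispute program* has disjoint sets of *proponent atoms* $p$ and *opponent atoms* $o$. Its rules have the forms
$$p\gets p_1,\dots,p_m,\ \mathit{not}\ o_1,\dots,\mathit{not}\ o_k\qquad\text{and}\qquad o\gets o_1,\dots,o_m,\ \mathit{not}\ p_1,\dots,\mathit{not}\ p_k.$$
Each default literal in an opponent rule is marked *hard* or *soft*.

Let $\mathit{Opp}(I,Y)$ be the least model of the opponent rules, where a hard $\mathit{not}\ p$ holds iff $p\notin I$, and a soft one holds iff $p\notin Y$. Let $\mathit{Pro}(O)$ be the least model of the proponent rules, where $\mathit{not}\ o$ holds iff $o\notin O$. The *value* of the program is
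$$\mu I.\nu Y.\mathit{Pro}(\mathit{Opp}(I,Y)).$$
Every dispute program is of kind $\mu\nu$. It is also of kind $\mu$ if it has no soft literals, and of kind $\nu$ if it has no hard literals.

**Proposition 5.** Each semantics $x/y$ has translations into and from the dispute programs of its kind. They are computable in linear time.

**Proof.** *Into dispute programs.* The operator in each row of the table has the form $\Gamma(U,R)$. Regard every objective literal $L$ as a proponent atom, and take two opponent atoms $L'$ and $L''$. A rule $L\gets \vec K,\mathit{not}\ \vec M$ yields the proponent rule
$$L\gets\vec K,\ \mathit{not}\ \vec M',\ \mathit{not}\ (\neg L)''.$$
Write $U=\Gamma(Z_1,Z_2)$, and add the opponent rule $L'\gets\vec K',\mathit{not}\ \vec M,\mathit{not}\ \neg L$. The literals $\mathit{not}\ \vec M$ are hard if $Z_1$ is $I$, and soft if it is $Y$. The last literal is hard if $Z_2$ is $I$, and is omitted if $Z_2$ is $\emptyset$. Treat $R$ in the same way with double primes, adding no rule if $R$ is $\emptyset$. Then $\mathit{Pro}(\mathit{Opp}(I,Y))=\Gamma(U,R)$.

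*From kinds $\mu$ and $\nu$.* Read the dispute program as a normal program. All operators in the first five rows then reduce to $\Gamma\Gamma$, and on proponent atoms $\Gamma\Gamma X$ is $\mathit{Pro}(\mathit{Opp}(X,X))$.

*From kind $\mu\nu$ into $\mathsf{su}/\mathsf a$.* Replace every hard $\mathit{not}\ p$ by the objective literal $\neg p$, and add the fact $\neg p$. This fact is available in $\Gamma(Y,I)$ iff $p\notin I$. So the opponent part of $\Gamma(Y,I)$ is $\mathit{Opp}(I,Y)$, as required.

*From kind $\mu\nu$ into $\mathsf d/\mathsf u$.* In proponent rules, replace $\mathit{not}\ o$ by $\neg o$, and add the fact $\neg o$. In opponent rules, replace a hard $\mathit{not}\ p$ by $\mathit{not}\ p^*$, and add $p^*\gets\mathit{not}\ \bar p$ and $\bar p\gets\mathit{not}\ p$.

Now $p^*\in\Gamma(\Gamma I,\Gamma Y)$ iff $p\in I$. So for fixed $I$, the starred part of the greatest fixpoint in $Y$ is a copy of the proponent part of $I$. For sets $Y$ with this starred part, the opponent part of $\Gamma Y$ is $\mathit{Opp}(I,Y)$. The fact $\neg o$ is available in $\Gamma(\Gamma I,\Gamma Y)$ iff $o\notin\Gamma Y$. Hence the proponent part of $\Gamma(\Gamma I,\Gamma Y)$ is $\mathit{Pro}(\mathit{Opp}(I,Y))$. □

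**Definition 6.** A *three-colour parity game* has a finite set $V$ of positions. Each position $v$ has a positive Boolean formula $\varphi_v$ over statements $u\in X$, $u\in Y$ and $u\in T$, where $u\in V$. These statements have colours 1, 2 and 3, respectively.

The proponent resolves disjunctions and the opponent resolves conjunctions. When a statement about $u$ is reached, play continues at $u$. A player who cannot move loses. The proponent wins an infinite play iff the largest colour which occurs infinitely often is 2.

Let $f(T,Y,X)$ be the set of positions whose formula is true. We use two standard results. The proponent wins exactly from the positions in $\mu T.\nu Y.\mu X.f(T,Y,X)$ [8]. This set is computable in time quadratic in the size of the game [11].

**Theorem 6.** For every $x/y$, computing $C_{x/y}(P)$ reduces in linear time to solving a three-colour parity game, and so takes quadratic time. Conversely, solving such games reduces in linear time to each semantics of kind $\mu\nu$.

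**Proof.** By Proposition 5, it suffices to consider dispute programs. Take the atoms as positions.

- $\varphi_p$ says that some rule for $p$ has all its positive atoms in $X$ and all its negated atoms in $Y$.
- $\varphi_o$ says that every rule for $o$ has a positive atom in $Y$, a softly negated atom in $Y$, or a hard negated atom in $T$.

Fix $T$. The proponent part of $\mu X.f(T,Y,X)$ is $\mathit{Pro}$ applied to the opponent atoms outside $Y$. For a fixed proponent part of $Y$, the greatest solution for its opponent part is the complement of $\mathit{Opp}(T,Y)$. A simultaneous greatest fixpoint can be solved one component at a time. So the proponent part of $\nu Y.\mu X.f$ is $\nu Y.\mathit{Pro}(\mathit{Opp}(T,Y))$. As only the proponent part of $T$ matters, the winning proponent atoms form the value of the program.

Conversely, given a game, name its subformulas by new positions, referred to with colour 1. This puts every $\varphi_v$ in disjunctive normal form. Turn each disjunct into a proponent rule for $v$, replacing $u\in X$ by $u$, $u\in Y$ by $\mathit{not}\ o_u$, and $u\in T$ by $\mathit{not}\ o'_u$. Add $o_u\gets\mathit{not}\ u$ with a soft literal, and $o'_u\gets\mathit{not}\ u$ with a hard one. Then $\mathit{Pro}(\mathit{Opp}(T,Y))=\mu X.f(T,Y,X)$. □

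The game is a sound and complete dialectical proof theory in which the players put forward single rules rather than whole arguments.

## 5 Separation from the Well-founded Semantics

We now show that the three kinds differ. A well-founded model has more than two truth values, so we allow a liberal way of extracting answers from it.

**Definition 7.** A semantics *can be read off WFSX* if there are a translation $\tau$ and a constant $K$ with the following property. For every objective literal $L$ there are a list of $K$ literals and a function such that, for every $P$, this function of their truth values in the paraconsistent WFSX model of $\tau(P)$ decides whether $L$ is a justified conclusion of $P$.

**Theorem 7.** No semantics of kind $\mu\nu$ can be read off WFSX. For Prakken and Sartor's semantics, this also holds with minimal arguments.

**Theorem 8.** There is a translation of $x/y$ into $x'/y'$ iff the two are of the same kind or $x'/y'$ is of kind $\mu\nu$.

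The proofs use finite directed graphs on $\mathbb N$ whose edges are labelled *plain*, *marked* or *spine*. A vertex is *recurrent* if it starts an infinite walk of plain and marked edges, infinitely many of which are marked.

The idea is that a vertex can be made recurrent by an operation under which a well-founded model can only lose information. A fixed number of atoms can lose information only a fixed number of times, whereas a justified conclusion can change at every such operation.

**Lemma 9.** Suppose that every labelled edge is assigned a normal program, of size bounded by a constant. Let $Q(G)$ be the union of these programs over the edges of $G$. Suppose also that every vertex is assigned a list of $K$ *output atoms* and a Boolean function of their truth values. Then for every $m\ge1$ there are rooted graphs $G_{m+1},G_m,\dots,G_1$ such that:

1. In $G_c$, the spine edges lead from the root along a unique path $s_1,\dots,s_{m+1}$. The vertices $s_1,\dots,s_{c-1}$ are not recurrent. If $c\le m$, then $s_c$ is recurrent.
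2. All the roots have the same function.
3. For $c\le m$, each output atom of the root of $G_c$ is either undefined in the well-founded model of $Q(G_c)$, or has the same value as the corresponding output atom for $G_{c+1}$.

**Proof.** See the Appendix. □

Let $N(G)$ be the normal program with the rules
$$i_u\gets i_v\ \ (u\to v\text{ plain}),\qquad i_u\gets\mathit{not}\ n_v\ \ (u\to v\text{ marked}),\qquad n_w\gets\mathit{not}\ i_w,$$
where $w$ ranges over the ends of edges. Then $i_u\in\Gamma\Gamma X$ iff a plain path from $u$, followed by one marked edge, reaches some $v$ with $i_v\in X$. Consequently,
$$v\text{ is recurrent}\iff i_v\in\nu Y.\Gamma\Gamma Y\iff n_v\notin\mu I.\Gamma\Gamma I.\tag{2}$$

**Proof of Theorem 7.** It suffices to treat $\mathsf d/\mathsf u$. This follows from Proposition 5 and, for minimal arguments, from the equality $J_{\mathsf d/\mathsf{su}}=J_{\mathsf d/\mathsf u}$ of [18]. Extend $N(G)$ to a program $E(G)$ by adding the following rules for each edge $u\to v$.

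| Edge | Rules |
|---|---|
| plain | $p_u\gets p_v$ |
| marked | $p_u\gets p_v;\quad p_u\gets\neg o_v;\quad \neg o_v;\quad o_v\gets\mathit{not}\ p_v$ |
| spine | $t_u\gets p_u;\quad t_u\gets \bar t_v;\quad \bar t_u\gets n_u,t_v$ |

Criterion (1) also holds with minimal arguments, since every defeater contains a minimal defeater. We use it to determine the justified conclusions under both conventions. Below, $I$ is the set of conclusions at some stage of the iteration.

First, $n_w$ is obtained exactly when $i_w\notin\Gamma I$. By (2), $n_w$ is justified iff $w$ is not recurrent.

Second, $p_w$ is justified iff $w$ is recurrent. An acceptable argument which concludes $\neg o_v$ must have $p_v$ among its own conclusions or in $I$. So from every $u$ with $p_u$ justified, a path ending in a marked edge leads to some $v$ with $p_v$ justified. Hence $u$ is recurrent.

Conversely, let $u\to v$ be a marked edge on a cycle of plain and marked edges. The rules $p_a\gets p_b$ along a simple path from $v$ to $u$, together with $p_u\gets\neg o_v$ and $\neg o_v$, form a minimal argument for $p_v$. It undercuts all its rebutters, so it is justified. Every recurrent $w$ has a simple path to the tail $u$ of such an edge. This gives a minimal argument for $p_w$, which is acceptable once $p_v\in I$.

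Third, the spine rules introduce no new attacks. In $G_c$, for $c\le m$, they therefore justify $t_{s_c},\bar t_{s_{c-1}},t_{s_{c-2}},\dots$, and at each of these vertices they do not justify the other atom. So $t_{s_1}$ is justified iff $c$ is odd.

Now suppose that $\mathsf d/\mathsf u$ can be read off WFSX. Apply the translation of $\mathsf u/\mathsf a$ in Proposition 5, and read the result as a normal program. A literal $L$ is true in the WFSX model iff the atom $L$ is true in this normal program, and it is false iff the atom $L'$ is false. We thus obtain the data of Lemma 9, for some $K$, where the output of a vertex $v$ decides whether $t_v$ is justified in $E(G)$.

Take $m=K+2$. Along $G_m,\dots,G_1$, the answer changes $K+1$ times. Every change requires a further output atom to become undefined, and that atom then stays undefined. There are only $K$ output atoms, a contradiction. □

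**Proof of Theorem 8.** The "if" direction follows from Proposition 5. For the other direction, we may assume by the same proposition that the target programs are normal. Apply Lemma 9 with $m=1$ to the translation of $N(G)$, with a single output atom. The root $s$ is recurrent in $G_1$, but not in $G_2$.

Suppose kind $\nu$ translates into kind $\mu$. By (2), the image of $i_s$ is not true for $G_2$ and is true for $G_1$. Suppose kind $\mu$ translates into kind $\nu$. Then the image of $n_s$ is not false for $G_2$ and is false for $G_1$. Both contradict part 3 of the lemma.

Finally, a translation of kind $\mu\nu$ into either of the other kinds would, by composition, give one of these two translations. □

## 6 Proof Procedures for Two Agents

Suppose that two agents hold programs $P_1$ and $P_2$ over the same $n$ atoms, and wish to determine $C_{x/y}(P_1\cup P_2)$. The programs may have exponentially many rules. We count the bits exchanged in the worst case, and place no limit on local computation.

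**Theorem 10.** For every $x/y$, a deterministic protocol computes $C_{x/y}(P_1\cup P_2)$ with $O(n^{5/3}\log^2n)$ bits.

**Theorem 11.** With minimal arguments, for $x\in\{\mathsf d,\mathsf{sa},\mathsf{su}\}$ and every $y$, deciding whether one given atom is justified requires $\Omega(2^{n/2})$ bits. This holds even for randomised protocols with error $1/3$.

For Theorem 10, each agent translates its own rules by Proposition 5. In the game of Theorem 6, split each position $z$ into $z_1$ and $z_2$, where the formula of $z_i$ uses the rules of agent $i$ only. A reference to a proponent atom becomes the disjunction of its two copies, and a reference to an opponent atom becomes their conjunction. This does not change the outcome.

We obtain a set $V$ of $N=O(n)$ positions. Each position $v$ has an *owner*, who can decide whether $v\in f(T,Y,X)$. The task is to compute $W=\mu T.\nu Y.\mu X.f(T,Y,X)$.

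We handle small and large steps of the iteration separately, an idea from algorithms for parity games [12, 16]. Small steps are found by the halving method of learning theory [14]. Large steps are rare, and their cost is shared by means of increasing labels, as with progress measures [11].

### 6.1 Finding Small Steps

A *search with bound $b$* maintains a public set $L\subseteq V$ of *live* positions, which never grows, and a list of reports. A *report* $(\sigma,i)$ records that agent $i$ *approved* a nonempty sequence $\sigma$ of at most $b$ distinct positions, all live at the time. The meaning of approval is given in Section 6.2.

In a *coarse* search, a *layer* is any nonempty set of positions. In a *fine* search, it is a singleton. A *ranking* is an ordered partition of $L$ into layers. If $\sigma$ has a live member, take the earliest layer which meets $\sigma$. The first member of $\sigma$ in this layer is the *pivot* of $\sigma$. A ranking is *consistent* if no report $(\sigma,i)$ has a pivot owned by $i$.

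A nonempty set $Z\subseteq L$ is *stuck* if, for every layer $\Lambda\subseteq Z$, there is a report $(\sigma,i)$ such that $\sigma\cap L\subseteq Z$, $\sigma$ meets $\Lambda$, and the first member of $\sigma$ in $\Lambda$ is owned by $i$.

To *saturate*, the agents repeat two steps.

1. They remove stuck sets from $L$, by a fixed public rule, until none is left. Let $H$ be the set of consistent rankings.
2. If an agent $i$ approves a sequence of at most $b$ live positions whose pivot is owned by $i$ in at least half of $H$, then one such sequence is reported. Otherwise they stop.

**Lemma 12.** After saturation, no nonempty sequence of at most $b$ live positions is approved by both agents. A search makes $O(N\log N)$ reports in total, however often it is saturated, and even if further positions are removed between saturations.

**Proof.** When no set is stuck, $H$ is nonempty. Indeed, start with $Z=L$, choose as the next layer one which witnesses that $Z$ is not stuck, delete it from $Z$, and continue. The resulting ranking is consistent.

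For any sequence, one of the two agents owns the pivot in at least half of $H$. This proves the first claim.

Consider consecutive moments at which $H$ is formed, with values $(L,H)$ and $(L',H')$. Fix $h\in H$. Map each $h'\in H'$ to $h'$ followed by the restriction of $h$ to $L\setminus L'$. An old report which meets $L'$ has the same pivot in this ranking as in $h'$. Any other old report which meets $L$ has the same pivot as in $h$. So the map is an injection of $H'$ into $H$.

Thus $|H|$ never increases, and initially it is at most $N^N$. After a report, either $L$ shrinks or $|H|$ is at least halved. Hence there are at most $N+N\log_2N$ reports. □

### 6.2 The Protocol

**Proof of Theorem 10.** Let $\beta=\lceil N^{1/3}\rceil$, and put
$$B(T)=\nu Y.\mu X.\bigl(T\cup f(T,Y,X)\bigr).$$
This operator is monotone, and $T\subseteq B(T)$. If $B(T)=T$, then $\nu Y.\mu X.f(T,Y,X)\subseteq T$, so $W\subseteq T$. For $Y\supseteq W$, the set $\mu X.f(W,Y,X)$ already contains $W$, which gives $B(W)=W$. Thus $W$ is the least fixpoint of $B$.

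*The outer loop.* The agents maintain a set $T\subseteq W$, initially empty, and a single coarse search with bound $\beta^2$ and $L=V\setminus T$. An agent approves $(v_1,\dots,v_k)$ if every $v_j$ which it owns lies in
$$f\bigl(T,\ T\cup\{v_1,\dots,v_k\},\ T\cup\{v_1,\dots,v_{j-1}\}\bigr).$$

A stuck set $Z$ may safely be added to $T$. To see this, let $X^*=\mu X.(T\cup f(T,T\cup Z,X))$, and suppose that $\Lambda=Z\setminus X^*$ is nonempty. Take the report for $\Lambda$, and let $v$ be its first member in $\Lambda$. All its members lie in $T\cup Z$, and those before $v$ lie in $X^*$. The owner of $v$ approved it, and $T$ has only grown since. Hence $v\in f(T,T\cup Z,X^*)\subseteq X^*$, a contradiction. So $T\cup Z\subseteq X^*$, which implies $Z\subseteq B(T)\subseteq W$.

After saturating, the agents compute $B(T)$ in a *round*, described below. If $B(T)=T$, they stop with $T=W$. Otherwise they replace $T$ by $B(T)$ and repeat. Listed in order of derivation, the set $B(T)\setminus T$ is approved by both agents. If it is nonempty, it therefore has more than $\beta^2$ members. So there are at most $\beta+1$ rounds.

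*Traps.* Let $E\subseteq V\setminus T$. A set $U\subseteq V\setminus(T\cup E)$ is a *trap for $(T,E)$* if
$$U\cap f\bigl(T,\ V\setminus E,\ V\setminus(E\cup U)\bigr)=\emptyset.$$
It is *small* if $1\le|U|\le\beta$. Unions of traps are traps, and we have three further properties.

**(a)** If $E$ is disjoint from $B(T)$, so is every trap $U$. Indeed, $B(T)\setminus U$ is closed under $X\mapsto T\cup f(T,B(T),X)$, whose least fixpoint is $B(T)$.

**(b)** If the only trap is empty, then $V\setminus E\subseteq B(T)$. Indeed, the members of $V\setminus E$ outside $\mu X.(T\cup f(T,V\setminus E,X))$ form a trap.

**(c)** If $T\subseteq T'$, $E'\subseteq E$, and $U$ is a trap for $(T',E')$, then $U\setminus E$ is a trap for $(T,E)$. This follows from the monotonicity of $f$.

For the analysis, define $D_0(T)=\emptyset$. Obtain $D_j(T)$ from $D_{j-1}(T)$ by first adding small traps for as long as possible, and then adding the greatest trap. This last trap is empty or has more than $\beta$ members. By (a) and (b),
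$$D_{\beta^2}(T)=V\setminus B(T).$$

Repeated use of (c) gives the following.

**(d)** Let $T\subseteq T'$ and $E\supseteq D_{j-1}(T')$. If there is no small trap for $(T,E)$, then $D_j(T')\setminus E$ is a trap for $(T,E)$.

By induction on $j$, it follows that $D_j(T')\subseteq D_j(T)$ whenever $T\subseteq T'$.

*A round.* The agents keep public labels $\rho(v)$, initially 1, from one round to the next. The invariant is that $\rho(v)\le j$ for all $v\in D_j(T)$. By the last inclusion, it is preserved when $T$ grows.

A round starts with $E=\emptyset$ and a new fine search with bound $\beta$ and $L=V\setminus(T\cup E)$. An agent approves $\sigma$ if none of the members it owns lies in $f(T,V\setminus E,V\setminus(E\cup\sigma))$. Approval by both agents then means that $\sigma$ is a trap.

A stuck set $Z$ is also a trap. Each $v\in Z$ lies in a sequence contained in $E\cup Z$ which its owner approved, and $E$ has only grown since. So $v\notin f(T,V\setminus E,V\setminus(E\cup Z))$.

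For $j=1,\dots,\beta^2$, the agents proceed as follows.

1. They saturate, adding removed positions to $E$.
2. They put $U=\{v\in L\mid\rho(v)\le j\}$.
3. While some $v\in U$ lies in $f(T,V\setminus E,V\setminus(E\cup U))$, its owner names it. They delete $v$ from $U$ and set $\rho(v)=j+1$.
4. They add $U$ to $E$.

Only traps are added to $E$, so $E$ stays disjoint from $B(T)$ by (a). Suppose inductively that $E\supseteq D_{j-1}(T)$. After step 1, the set $D_j(T)\setminus E$ is a trap by (d). It is contained in $U$ by the invariant. Since it is a trap, none of its members is deleted in step 3. So the invariant is preserved, and $E\supseteq D_j(T)$ after step 4. The round therefore ends with $E=V\setminus B(T)$.

*Cost.* The outer search makes $O(N\log N)$ reports of $O(\beta^2\log N)$ bits. Each of the $O(\beta)$ rounds makes $O(N\log N)$ reports of $O(\beta\log N)$ bits. Every position named in step 3 has its label raised, so at most $N\beta^2$ are named in all rounds together. Signalling that there is nothing more to say takes $O(\beta^3)$ further bits. The total is $O(N\beta^2\log^2N)=O(n^{5/3}\log^2n)$. □

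### 6.3 Minimal Arguments

A minimal argument must choose a single rule for each conclusion. Its ability to protect itself then depends on how well the choices of the two agents fit together.

**Proof of Theorem 11.** Deciding whether two sets $S_1,S_2\subseteq\{0,1\}^m$ intersect requires $\Omega(2^m)$ bits, even with error $1/3$ [21]. We reduce from this problem, using $n=2m+4$ atoms.

For $x\in\{\mathsf{sa},\mathsf{su}\}$, let $\theta$ be $\mathit{not}\ z$. For $x=\mathsf d$, let $\theta$ be $\neg z$, and add the fact $\neg z$. Both agents have the rules
$$q\gets p_1,p_2,\qquad w_k^b\gets\theta,\qquad z\gets\mathit{not}\ w_k^b\qquad(1\le k\le m,\ b\in\{0,1\}).$$
Agent 1 also has $p_1\gets w_1^{\sigma_1},\dots,w_m^{\sigma_m}$ for each $\sigma\in S_1$. Agent 2 has $p_2\gets w_1^{1-\sigma_1},\dots,w_m^{1-\sigma_m}$ for each $\sigma\in S_2$.

Each rule for $z$ is a minimal argument. Call all other minimal arguments *committed*; they all involve $\theta$. Every attack is between a committed argument and an argument for $z$. Moreover, $\{z\gets\mathit{not}\ w_k^b\}$ $x$-attacks a committed argument iff that argument does not conclude $w_k^b$.

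A minimal argument contains at most one rule for each of $p_1$ and $p_2$. It concludes all the $w_k^b$ only if it contains a rule for each, and both come from the same $\sigma$. So if $S_1$ and $S_2$ intersect, some minimal argument for $q$ has no $x$-attacker, and it is justified.

If they are disjoint, every committed argument has an $x$-attacker, and only committed arguments can defend it. By induction on the stages of $J_{x/y}$, no committed argument is justified, so $q$ is not. □

## 7 Conclusion and Further Work

For finite ground programs and arguments which need not be minimal, the hierarchy of [18] consists of three classes under rule-by-rule translations of bounded size. Dung's semantics and WFSX belong to one class. A second class is incomparable with it. Prakken and Sartor's semantics lies strictly above both, and corresponds to parity games with three colours. Its extra power comes from combining inductive defence by other arguments with the circular protection which an argument gives itself.

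Several questions remain. We have not shown that the exponent $5/3$ is optimal, and the protocol uses exponential local computation. Theorems 7 and 8 leave open how fast the size of a translation must grow if it may depend on the whole vocabulary. It would also be interesting to know whether strict rules or derived priorities lead to games with more colours.

## Appendix

**Proof of Lemma 9.** We first make the assignment of programs uniform. We then pass to a covering graph, a device familiar from distributed computing [3], and exchange two of its edges.

*Uniformity.* For $a<b$, list without repetition the output atoms of $a$ and $b$ and the atoms in the programs of the six labelled edges between them. Write the list as $\alpha_1(a,b),\alpha_2(a,b),\dots$. Its length is bounded. By Ramsey's theorem, there is an infinite set of vertices on which:

- the six programs, the outputs and their functions, expressed in terms of places in the list, do not depend on $(a,b)$;
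- whether $\alpha_i(a,b)=\alpha_j(c,d)$ depends only on $i$, $j$ and the relative order of $a,b,c,d$.

Renumber this set as $\mathbb N$, and use only even numbers as vertices. Suppose that $\alpha_i(a,b)=\alpha_j(c,d)$ and $a\notin\{c,d\}$. Replacing $a$ by $a+1$ preserves the relative order, so $\alpha_i(a+1,b)=\alpha_i(a,b)$. By homogeneity, $\alpha_i$ does not depend on its first argument. The same reasoning applies to $b$.

We use only bipartite graphs, with at most one edge between two vertices, and with all vertices on one side smaller than all those on the other. Every atom in the list of an edge is then of one of three types, determined by its place in the list:

- *global*: it occupies this place in the list of every edge;
- *attached* to an end $w$: it occupies this place in the lists of the edges at $w$, and occurs in no other list;
- *private*: it occurs in the list of this edge only.

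Output atoms are global or attached to their vertex. Up to renaming, $Q(G)$ depends only on the labelled graph $G$ and its two sides. We keep the root on the smaller side, which gives part 2 of the lemma.

*Profiles.* For a graph $G$, let $I$ be the set of true atoms of $Q(G)$, and let $Y=\Gamma I$, so that $\Gamma Y=I$. For each $z\in Y$, let its *stage* be the step at which it enters $\Gamma I$. Choose a rule for $z$ whose negated atoms are outside $I$ and whose positive atoms have smaller stages. Choose also an edge whose program contains this rule.

The *profile* of an edge records which places of its list are in $I$, which are in $Y$, and how the stages of the latter compare. The number of profiles is bounded independently of $G$. Let $M$ exceed this bound.

*The initial graph.* A *ladder* has vertices $(i,t)$, for $1\le i\le M$ and $t\in\mathbb Z_4$. It has plain edges $(i,t)\to(i,t+1)$, and marked edges $(i,1)\to(i+1,2)$ for $i<M$. Let $G_{m+1}$ be a spine path $s_1,\dots,s_{m+1}$ with root $s_1$, in which each of $s_1,\dots,s_m$ is the vertex $(1,0)$ of a ladder of its own. This graph is bipartite and has no recurrent vertex.

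*The next graph.* Suppose that in $G=G_{c+1}$ the ladders of $s_1,\dots,s_c$ are still intact. In the ladder of $s_c$, two of the edges $(i,0)\to(i,1)$ have the same profile. Call them $e:u\to v$ and $\tilde e:\tilde u\to\tilde v$, with $e$ in the earlier row. Let $h\ge1$ exceed all stages.

Take copies of $G$, called *sheets*, indexed by $-2h,\dots,2h$ and by $*$. Write $w^k$ for the copy of $w$ in sheet $k$. Redirect the copies of $e$ to run from each sheet to the next along the cycle $(0,1,\dots,2h)$. Redirect the copies of $\tilde e$ likewise along the cycle $(0,-1,\dots,-2h)$. All other edges stay within their sheets. Finally, exchange the heads of the two middle edges, obtaining the *spliced edges*
$$u^h\to\tilde v^{-h-1}\qquad\text{and}\qquad \tilde u^{-h}\to v^{h+1}.$$
Call all other edges *ordinary*. Let $G_c$ be the resulting bipartite graph, with the root taken in sheet 0.

Ordinary edges join the numbered sheets into a star with four arms of length $h$. The four ends of the spliced edges lie at its four tips. So no two of these ends are joined by a walk of fewer than $h$ ordinary edges, even if directions are ignored.

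The exchange merges two directed plain cycles into one, which contains $u^0$, $v^0$ and $\tilde u^0$. Sheet 0 contains a path from $s_c^0$ to $u^0$, and a path from $v^0$ to $\tilde u^0$ which uses a marked edge. Hence $s_c^0$ is recurrent. The ladders of the earlier spine vertices remain intact. This gives part 1, and allows the construction to continue.

*Lifting the model.* Project the atoms of $G_c$ to those of $G$ in the natural way, sending private atoms of the spliced edges to those of $e$. Let $\hat I$ and $\hat Y$ be the preimages of $I$ and $Y$. From here on, $\Gamma$ refers to $Q(G_c)$.

Since $e$ and $\tilde e$ have the same profile, every edge of $G_c$ has the same pattern of membership as a corresponding edge of $G$. So $\hat I$ is closed under the rules which have no negated atom in $\hat Y$. That is,
$$\Gamma\hat Y\subseteq\hat I.$$

We claim also that $\hat Y\subseteq\Gamma\hat I$. The global atoms of $\hat Y$ are derived within sheet $*$. For any other $z\in\hat Y$, take the rule and edge chosen for its projection. There is a corresponding edge of $G_c$, ordinary or spliced, whose list contains $z$. Give $z$ the copy of the rule in the program of that edge. Its negated atoms are outside $\hat I$, and its positive atoms are in $\hat Y$.

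Draw an arc from $z$ to each non-global positive atom of this rule, and call the arc ordinary or spliced according to the edge. It suffices to show that the arcs form no cycle.

An ordinary arc lowers the stage of the projection. A spliced arc descends in the order of places given by the common profile of $e$ and $\tilde e$. A cycle must therefore contain a spliced arc.

Consider a nonempty run of ordinary arcs between consecutive spliced arcs of the cycle. It has fewer than $h$ arcs, and it begins and ends at atoms attached to ends of spliced edges. It yields a walk of fewer than $h$ ordinary edges between these ends, so they are the same vertex. Since the run lowers the stage, it too descends in the order of the profile.

The two spliced edges have no end in common. Hence all spliced arcs of the cycle belong to one of them, and the cycle strictly descends in the order of the profile. This is impossible, which proves the claim.

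We now have $\Gamma\Gamma\hat I\subseteq\Gamma\hat Y\subseteq\hat I$. So the set $I'$ of true atoms of $Q(G_c)$ is contained in $\hat I$, and the set $\Gamma I'$ of atoms which are not false contains $\hat Y$. An atom of $Q(G_c)$ can therefore be true only if its projection is true, and false only if its projection is false. This gives part 3. □
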